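\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}}#1}}

\newcommand{\E}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Dset}{\mathbf{D}_{[0,1]}}
\newcommand{\Cset}{\mathbf{C}_{[0,1]}}

\title{IGA Laplace Eigenfrequencies and the Optimal Reparametrization: Minimizing the Asymptotic Maximal Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the isogeometric Galerkin approximation of the one-dimensional Dirichlet Laplacian by maximally smooth splines of degree $p$, and ask which reparametrization of the interval gives the most accurate spectrum. The reparametrization is a $C^2$ diffeomorphism independent of the mesh size. Accuracy is measured by the largest relative error of the non-outlier eigenfrequencies, in the limit of vanishing mesh size. We solve this minimax problem for every $p\ge1$. Although the operator has constant coefficients, the uniform grid is a strict local \emph{maximizer} of the error. The minimizer is unique up to rearrangement of its derivative. Its convex representative is real-analytic, is obtained from an Abel integral equation, and has an eigenfrequency symbol that is exactly linear on the upper part of the spectrum. As $p\to\infty$, the ratio of the optimal error to the uniform-grid error tends to a constant in $(0,1)$. For linear elements we also prove a lower bound that applies to arbitrary meshes.
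\end{abstract}

\noindent\keywords{Laplace operator, Isogeometric analysis, Optimal reparametrization, Spectral symbol, Maximal relative error, Abel integral equation.}

\section{Introduction}\label{sec:intro}

One of the attractions of Isogeometric Analysis (IGA) \cite{HCB} is that smooth splines approximate a large part of the spectrum of a differential operator \cite{CRBH}. For the one-dimensional Laplacian on a uniform grid, two sources of error remain. The first is a small set of outliers, which can be removed by passing to suitable spline subspaces \cite{MSS,RMS}. The second is dispersion. It affects a fixed proportion of the eigenfrequencies and does not disappear under refinement. It is usually reduced by raising the degree \cite{EFGMSS} or by modifying the quadrature rule \cite{PDC}.

An isogeometric method has one more free ingredient, the parametrization of the domain. A nonlinear parametrization was used in \cite{CRBH} to suppress outliers numerically, and convex or concave ones were studied in \cite{EMZ,BS} in connection with the observability of discrete waves. Their effect on the spectrum is described by the theory of Generalized Locally Toeplitz (GLT) sequences \cite{GS}. Bianchi \cite{B} showed that the GLT symbol measures the maximal relative error of the spectrum. He used it to select grids for variable-coefficient operators, so that this error tends to zero as the order of the scheme grows. Lamsahel, El Akri and Ratnani \cite{LER} compared the Laplace eigenfrequencies produced by two convex, or two concave, reparametrizations. They gave conditions under which the two families are ordered in a part of the range.

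Galerkin eigenfrequencies always lie above the exact ones, so an ordering of two families is also a comparison of their accuracy. This suggests a question that, to our knowledge, has not been considered: \textsl{for a given degree, which reparametrization makes the largest relative error of the eigenfrequencies as small as possible?}

Since the coefficients are constant, one would expect the answer to be the identity. We show that it never is. On the uniform grid the relative error peaks before the end of the spectrum. A reparametrization superposes rescaled copies of the dispersion relation, and this flattens the peak. The best reparametrization flattens it completely. For finite differences with free primary and dual steps, grids that reproduce prescribed spectral data exactly are known \cite{BDK}. In the present Galerkin setting the minimal error is positive, and we determine it.

\subsection{Main results}

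Let $p\ge1$, let $n$ be the number of elements, and set
\[
\Dset=\{\phi\in C^2([0,1]):\ \phi'>0,\ \phi(0)=0,\ \phi(1)=1\}.
\]
The class $\Cset$ of \cite{LER} consists of those $\phi\in\Dset$ for which $\phi''$ does not vanish on $[0,1]$. We write $\lambda^\phi_{k,h}$ for the discrete eigenvalues, $\mathcal I^\phi(p,n)$ for the set of non-outlier indices, and $\sqrt{\xi^p_\phi}$ for the monotone eigenfrequency symbol. As recalled in Lemma \ref{lem:limit},
\begin{equation}\label{eq:E}
\lim_{n\to\infty}\ \max_{k\in\mathcal I^\phi(p,n)}\left|\frac{\sqrt{\lambda^\phi_{k,h}}}{k\pi}-1\right|=\E_p(\phi)-1,
\qquad
\E_p(\phi):=\sup_{0<x\le1}\frac{\sqrt{\xi^p_\phi}(x)}{\pi x}.
\end{equation}
Our results are the following.

\begin{enumerate}
\item \textbf{The optimal reparametrization} (Theorem \ref{thm:main}). For every $p\ge1$, the functional $\E_p$ attains its minimum $\E_p^*$ over $\Dset$. It has exactly one convex minimizer $\phi_p$, which is real-analytic and is given by \eqref{eq:abel} and \eqref{eq:opt}. A map $\phi\in\Dset$ is a minimizer if and only if $\phi'$ and $\phi_p'$ have the same distribution. Moreover,
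\[
\sqrt{\xi^p_{\phi_p}}(x)=\E^*_p\,\pi x\qquad\text{for}\quad \frac{\phi_p'(0)}{\phi_p'(1)}\le x\le1 .
\]

\item \textbf{The uniform grid is locally the worst} (Theorem \ref{thm:localmax}). There is an explicit $R_p>1$ such that $\E_p(\phi)<\E_p(\id)$ for every $\phi\in\Dset\setminus\{\id\}$ with $\max\phi'/\min\phi'\le R_p$.

\item \textbf{The modes for which the uniform grid is best} (Theorem \ref{thm:threshold}). There is $\chi_p\in(0,1/2)$ such that, for $0<x<1$, the identity minimizes $\sqrt{\xi^p_\phi}(x)$ over $\Dset$ if and only if $x\le\chi_p$. Furthermore, $\chi_p\to1/2$ as $p\to\infty$.

\item \textbf{High degree} (Theorem \ref{thm:degree}). There are constants $0<c_*<c_0$ such that $\E_p^*-1\sim c_*/(2p)$ and $\E_p(\id)-1\sim c_0/(2p)$ as $p\to\infty$.

\item \textbf{Arbitrary meshes} (Theorem \ref{thm:meshes}). For linear finite elements on any mesh with at least $10^4$ elements, some eigenfrequency has relative error greater than $0.186$.
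\end{enumerate}

The gain over the uniform grid is moderate. The numerical values in Remark \ref{rem:numbers}, which are not certified, put it at about $6\%$ of the error for $p=1$ and about $12\%$ for large $p$.

\subsection{Outline of the Paper}

Section \ref{sec:prelim} fixes the notation and recalls the facts we need from GLT theory. Section \ref{sec:symbol} proves a convexity property of the spline dispersion relation, which is what allows us to treat all degrees. In Section \ref{sec:impact} we compare the uniform grid with its competitors, and in Section \ref{sec:optimal} we solve the minimax problem. Section \ref{sec:estimates} deals with high degrees and with arbitrary meshes. Section \ref{sec:conclusions} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

We approximate the problem $-u''=\lambda u$ on $(0,1)$, with $u(0)=u(1)=0$. Its eigenfrequencies are $\sqrt{\lambda_k}=k\pi$, $k\ge1$. We follow the notation of \cite{LER}.

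\subsection{Galerkin B-spline IGA Discretization}

Let $h=1/n$. Let $\mathbb S^p_0$ be the space of $C^{p-1}$ splines of degree $p$, with breakpoints $i/n$, that vanish at $0$ and $1$. Its dimension is $N=n+p-2$. For $\phi\in\Dset$, the trial space is $\{s\circ\phi^{-1}:s\in\mathbb S^p_0\}$. The discrete eigenvalues $\lambda^\phi_{1,h}\le\dots\le\lambda^\phi_{N,h}$ are therefore the min--max values of
\begin{equation}\label{eq:rayleigh}
\int_0^1\frac{(s')^2}{\phi'}\,dx\ \Big/\int_0^1 s^2\phi'\,dx,\qquad s\in\mathbb S^p_0\setminus\{0\}.
\end{equation}

\subsection{The IGA GLT-Symbol}

Let $e_p$ be the quotient of the stiffness and mass symbols of the cardinal B-spline of degree $p$. Poisson summation gives the standard representation (see \cite{GMPSS,EFGMSS})
\begin{equation}\label{eq:ep}
e_p(\theta)=\frac{\sum_{j\in\mathbb Z}(\theta+2\pi j)^{-2p}}{\sum_{j\in\mathbb Z}(\theta+2\pi j)^{-2p-2}},\qquad 0<\theta<2\pi,\qquad e_p(0)=0.
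\end{equation}
The function $e_p$ is increasing on $[0,\pi]$ \cite{EFGMSS}, and strictly so because it is analytic and not constant. We put
\[
\Omega=\sqrt{e_p},\qquad T=\Omega(\pi),\qquad
\Theta(t)=\begin{cases}(\Omega|_{[0,\pi]})^{-1}(t),&0\le t\le T,\\ \pi,&t\ge T.\end{cases}
\]
By \eqref{eq:ep}, $\Omega$ is symmetric about $\pi$, $\Omega(\theta)>\theta$ on $(0,\pi]$, and $\Omega(\theta)/\theta\to1$ as $\theta\to0^+$. In particular, $T>\pi$.

For $\phi\in\Dset$, the eigenvalues $n^{-2}\lambda^\phi_{k,h}$ are distributed according to the symbol $\omega^p_\phi(x,\theta)=e_p(\theta)/\phi'(x)^2$ on $[0,1]\times[0,\pi]$ \cite[Theorem 10.16]{GS}. Equivalently, the discrete Weyl's law \cite[Theorem 3.1]{B} holds: for every $y\ge0$,
\begin{equation}\label{eq:weyl}
\lim_{n\to\infty}\frac1n\Big|\Big\{k:\sqrt{\lambda^\phi_{k,h}}\le ny\Big\}\Big|=\frac1\pi\Psi^p_\phi(y),
\qquad
\Psi^p_\phi(y)=\int_0^1\Theta\big(y\phi'(x)\big)\,dx .
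\end{equation}
Let $Y_\phi=T/\min\phi'$. The function $\Psi^p_\phi$ is continuous, increases strictly from $0$ to $\pi$ on $[0,Y_\phi]$, and equals $\pi$ afterwards. Since $\int_0^1\phi'=1$, we have $\Psi^p_\phi(y)/y\to1$ as $y\to0^+$. The monotone symbol and the set of non-outlier indices are
\[
\sqrt{\xi^p_\phi}(x)=\big(\Psi^p_\phi|_{[0,Y_\phi]}\big)^{-1}(\pi x),
\qquad
\mathcal I^\phi(p,n)=\Big\{k:\sqrt{\lambda^\phi_{k,h}}\le nY_\phi\Big\}.
\]
For the identity, $\sqrt{\xi^p_{\id}}(x)=\Omega(\pi x)$.

\begin{remark}
By \eqref{eq:rayleigh}, $\lambda^\phi_{k,h}\le\lambda^{\id}_{k,h}/(\min\phi')^2$. Hence $\mathcal I^{\id}(p,n)\subset\mathcal I^\phi(p,n)$, and a reparametrization cannot gain in \eqref{eq:E} by turning modes into outliers. For $p=1$ there are no outliers, since $\lambda^{\id}_{k,h}=n^2e_1(k\pi/n)$.
\end{remark}

\subsection{The Maximal Relative Error}

By definition, $\E_p(\phi)=\sup_{0<y\le Y_\phi}y/\Psi^p_\phi(y)$. Thus $\E_p(\phi)$ is the smallest $E>0$ such that
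\begin{equation}\label{eq:constraint}
\Psi^p_\phi(y)\ge y/E\qquad\text{for all }0\le y\le\pi E .
\end{equation}
The next lemma is a case of Bianchi's formula \cite[(1.2)]{B}. We give the short proof in our setting.

\begin{lemma}\label{lem:limit}
The limit in \eqref{eq:E} holds for every $p\ge1$ and $\phi\in\Dset$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the Ritz projection onto the trial space, and let $u\in H^2\cap H^1_0$. Spline approximation of $u\circ\phi$ gives $\|(u-\Pi u)'\|_{L^2}\le Ch\|u''\|_{L^2}$. By duality, $\|u-\Pi u\|_{L^2}\le Ch^2\|u''\|_{L^2}$. As in \cite[Chapter 6]{SF}, we apply the min--max principle to the projection of the span of the first $k$ exact eigenfunctions. This gives
\[
1\le\frac{\sqrt{\lambda^\phi_{k,h}}}{k\pi}\le\frac1{1-C(k/n)^2}\qquad\text{whenever }C(k/n)^2<1,
\]
and the lower bound holds for all $k$.

Let $k_n\in\mathcal I^\phi(p,n)$ with $k_n/n\to x$. If $x=0$, the quotient above tends to $1\le\E_p(\phi)$. If $0<x\le1$, it tends to $\sqrt{\xi^p_\phi}(x)/(\pi x)$ by \eqref{eq:weyl}. Every $x\in(0,1]$ is such a limit, because $|\mathcal I^\phi(p,n)|/n\to1$. The lemma follows by compactness.
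\end{proof}

\section{Symbol analysis}\label{sec:symbol}

The aim of this section is to show that $\Theta(t)/t$ is a strictly convex function of a suitable power of $t$ on $(0,T)$. A dot denotes the operator $\theta\,d/d\theta$. For $0<\theta\le\pi$ we set
\[
m=2p,\qquad M=m+2,\qquad g=\frac{\dot\Omega}{\Omega},\qquad z_j=\frac{\theta}{\theta+2\pi j},\qquad S_l=\sum_{j\in\mathbb Z}z_j^l .
\]
Then $e_p=\theta^2S_m/S_M$, $\dot z_j=z_j(1-z_j)$, $g\ge0$ and $g(\pi)=0$. We have $z_0=1$ and $z_{-1}=-\rho$, where $\rho=\theta/(2\pi-\theta)\in(0,1]$. All other $z_j$ satisfy $|z_j|\le1/3$. For even $l\ge2$,
\[
\sum_{j\ne0,-1}z_j^l\le\varepsilon_l:=2\sum_{i\ge1}(2i+1)^{-l},\qquad
\varepsilon_4<0.03,\qquad\varepsilon_6<0.003,\qquad\varepsilon_{l+2}\le\varepsilon_l/9 .
\]
Pairing $j$ with $-j$ shows that, for even $l$, the function $S_l-1$ is a power series in $\theta$ with nonnegative coefficients. By the Cauchy--Schwarz inequality,
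\begin{equation}\label{eq:CS}
\dot S_l^{\,2}\le(S_l-1)\,\ddot S_l .
\end{equation}
Finally, write $e_p=\theta^2(1+H)$. Then
\begin{equation}\label{eq:H}
H=\sum_{j\ne0}\frac{\nu_j}{S_M},\quad \nu_j=z_j^m(1-z_j^2),\qquad
2(g-1)=\frac{\dot H}{1+H},\qquad 2\dot g\le\frac{\ddot H}{1+H}.
\end{equation}

\begin{lemma}\label{lem:g}
If $p\ge2$, then $\dot g<3m\,g^2(g-1)$ on $(0,\pi]$.
\end{lemma}

\begin{proof}
Here $m\ge4$ and $6\le M\le3m/2$. Put $S=S_M$, $U=S-1$ and $d=\dot S/S$. By \eqref{eq:CS}, $\dot d\ge d^2/U$, so $d$ is increasing. Also $\dot S=M(S_M-S_{M+1})$ and $S_{M+1}(\pi)=0$, so $d(\pi)=M$. Thus
\begin{equation}\label{eq:d}
\dot d\ge d^2/U,\qquad 0<d\le M .
\end{equation}
When $|z_j|<1$, let $a_j=\dot\nu_j/\nu_j$. Writing $z=z_j$, we have
\begin{equation}\label{eq:a}
a_j=m(1-z)-\frac{2z^2}{1+z},\qquad
\dot a_j=-mz(1-z)-\frac{2z^2(1-z)(2+z)}{(1+z)^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:tail}
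m/2\le a_j\le4m/3,\qquad \dot a_j\le4m/9\qquad\text{for }j\ne0,-1 .
\end{equation}

\medskip\noindent\emph{Case 1: $U\le1/3$.} We show that each $H_j=\nu_j/S$ satisfies $\ddot H_j<3m\dot H_j$. Since $\dot d\ge3d^2$,
\begin{align*}
\frac{\ddot H_j-3m\dot H_j}{H_j}
&=\dot a_j-\dot d+(a_j-d)^2-3m(a_j-d)\\
&\le\dot a_j+a_j^2-3ma_j+(3m-2a_j)d-2d^2\ \le\ \tfrac14\big(\Gamma_j-9m^2\big),
\end{align*}
where $\Gamma_j=4\dot a_j+\frac32(3m-2a_j)^2$ and the last step is a maximization over $d$. For $j\ne0,-1$, \eqref{eq:tail} gives $\Gamma_j\le16m/9+6m^2<9m^2$.

For $j=-1$, note that $\rho^M\le1/3<e^{-1}$. Hence $\rho^{-1}\ge1+1/M$ and $\rho^{-2}\ge1+2/M$. With $\zeta=\rho^2/(1-\rho)$, it follows that
\[
\zeta\le M\le\frac{3m}2,\qquad\rho^2\le\frac M{M+2}\le1-\frac1m .
\]
By \eqref{eq:a}, $3m-2a_{-1}=m(1-2\rho)+4\zeta$ and $\dot a_{-1}\le2m-4\zeta^2$. Using $(1-2\rho)\zeta=2\rho^2-\zeta$, we obtain
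\[
\Gamma_{-1}\le8m+\tfrac32m^2+24m\rho^2+4\zeta(2\zeta-3m)\le\tfrac32m^2+32m-24<9m^2 .
\]
Summing over $j$ gives $\ddot H<3m\dot H$. By \eqref{eq:H}, $\dot g<3m(g-1)\le3mg^2(g-1)$.

\medskip\noindent\emph{Case 2: $U>1/3$.} Now $\rho^M>1/3-\varepsilon_6>0.33>e^{-1.11}$. Hence $M(1-\rho)<1.11$ and $\rho>0.81$. Since $S>4/3$ and $\nu_{-1}\le\rho^4(1-\rho^2)\le4/27$, we also have $H\le\frac34(\frac4{27}+0.03)<0.14$. We estimate the three terms in
\begin{equation}\label{eq:three}
\ddot H=\frac{\ddot\nu_{-1}-2d\dot\nu_{-1}}S+\sum_{j\ne0,-1}\frac{\nu_j(\dot a_j+a_j^2-2da_j)}S+(d^2-\dot d)H .
\end{equation}
From $\nu_{-1}=\rho^m-\rho^M$ and $\dot\rho=\rho(1+\rho)$ we find
\[
\ddot\nu_{-1}-2d\dot\nu_{-1}=-(1+\rho)\rho^m\big[2m(1+\rho)+\delta\eta\big],
\]
where $\delta=2-M(1-\rho^2)$ and $\eta=M(1+\rho)+\rho-2d$. We have $-0.22<\delta\le2$. By \eqref{eq:d}, $-0.3<\eta\le2M+1\le3.25m$. So the bracket is at least $3.62m-0.715m>2.9m$. Moreover,
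\[
\frac{(1+\rho)\rho^m}S\ge\frac{2\rho^M}{1.003+\rho^M}>0.49 .
\]
The first term of \eqref{eq:three} is therefore less than $-1.42m$.

By \eqref{eq:tail}, the second term is at most $\frac34\varepsilon_m\cdot\frac{4m}9(4m+1)\le0.17m$, because $(4m+1)\varepsilon_m\le17\varepsilon_4$. For the third, \eqref{eq:d} and $U\le1+\varepsilon_M$ give
\[
d^2-\dot d\le d^2(1-1/U)\le M^2\varepsilon_M\le36\,\varepsilon_6 ,
\]
so this term is less than $0.01m$. Altogether $\ddot H<-1.24m$. By \eqref{eq:H} and $H<0.14$, we get $\dot g<-m/2$. This suffices, since $3mg^2(g-1)\ge-4m/9$ for $g\ge0$.
\end{proof}

\begin{theorem}[Convexity of the dispersion relation]\label{thm:convex}
Let $p\ge1$. Then $\Omega'>0$ on $(0,\pi)$ and $\Omega''(\pi)<0$. Moreover, with $\beta=3$ if $p=1$ and $\beta=6p+1$ if $p\ge2$,
\begin{equation}\label{eq:key}
t^2\Theta''(t)>\beta\,\big(t\Theta'(t)-\Theta(t)\big),\qquad0<t<T .
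\end{equation}
Equivalently, $t^{-\beta}(t\Theta'-\Theta)$ has a positive derivative on $(0,T)$.
\end{theorem}

\begin{proof}
Let $p\ge2$. By Lemma \ref{lem:g}, $\dot g<0$ at every zero of $g$. Since $g\ge0$, there is no zero in $(0,\pi)$. The zero at $\pi$ gives $\Omega''(\pi)<0$. At $t=\Omega(\theta)$ we have $t\Theta'=\theta/g$ and $t^2\Theta''=\theta(g-g^2-\dot g)/g^3$. Therefore
\[
t^2\Theta''-(3m+1)(t\Theta'-\Theta)=\frac\theta{g^3}\Big[3mg^2(g-1)-\dot g+g(g-1)^2\Big]>0 .
\]

For $p=1$ we have $e_1(\theta)=6(1-\cos\theta)/(2+\cos\theta)$, and the claims on $\Omega'$ and $\Omega''(\pi)$ are immediate. With $\tau=t^2/12$, one finds $\Theta'(t)=(1-\tau)^{-1/2}(1+2\tau)^{-1}$. The logarithm of this function has a positive second derivative in $\tau$, hence so does the function itself. Thus $r(\tau):=\Theta(t)/t=\int_0^1\Theta'(tx)\,dx$ satisfies $r''>0$. Since $t^{-3}(t\Theta'-\Theta)=r'(\tau)/6$, inequality \eqref{eq:key} follows.
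\end{proof}

\begin{corollary}\label{cor:shape}
For every $p\ge1$ the following hold.
\begin{enumerate}
\item[(i)] There is $\theta^*\in(0,\pi)$ such that $\Omega(\theta)/\theta$ increases strictly on $(0,\theta^*]$ and decreases strictly on $[\theta^*,\pi]$.
\item[(ii)] $\Omega(\pi/2)=T/2$, and $\Omega(\theta)\ge T\theta/\pi$ on $[\pi/2,\pi]$.
\item[(iii)] $\Omega''>0$ and $g>1$ on $(0,\pi/2]$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Theorem \ref{thm:convex}, $t^2(\Theta/t)'=t\Theta'-\Theta$ has at most one zero, and it passes there from negative to positive values. It is negative somewhere, since $\Theta(t)/t<1$ and $\Theta(t)/t\to1$ as $t\to0^+$. It tends to $+\infty$ as $t\to T^-$.

(ii) The numbers $|z_j|$ run through the reciprocals of the odd positive integers once if $\theta=\pi/2$, and twice if $\theta=\pi$. So $S_m/S_M$ has the same value at these two points. The inequality follows from (i).

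(iii) By \eqref{eq:CS} and $S_M\ge1$, we have $2\dot g\ge\ddot S_m/S_m^2-\ddot S_M$. Here
\[
\ddot S_l=\sum_{j\ne0}l\,z_j^l(1-z_j)^2\Big(l-\frac{z_j}{1-z_j}\Big).
\]
For $\theta\le\pi/2$ we have $|z_j|\le1/3$ for all $j\neq0$. A termwise comparison then gives $\ddot S_M\le\frac19\cdot2\cdot\frac73\,\ddot S_m=\frac{14}{27}\ddot S_m$. On the other hand, $S_m\le S_2(\pi/2)=\pi^2/8$ and $64/\pi^4>14/27$. Hence $\dot g>0$. As $g(0^+)=1$, we get $g>1$ and $\theta^2\Omega''/\Omega=\dot g+g(g-1)>0$.
\end{proof}

\section{Impact of reparametrization on the accuracy of eigenfrequencies}\label{sec:impact}

We first compare the uniform grid with its neighbors. By Corollary \ref{cor:shape}(i), $\E_p(\id)=\Omega(\theta^*)/\theta^*>T/\pi$, so that
\[
R_p:=\pi\,\E_p(\id)/T>1 .
\]

\begin{theorem}[The uniform grid is a local maximizer]\label{thm:localmax}
Let $p\ge1$ and $\phi\in\Dset\setminus\{\id\}$. If $\max\phi'/\min\phi'\le R_p$, then $\E_p(\phi)<\E_p(\id)$.
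\end{theorem}

\begin{proof}
Let $E=\E_p(\id)$. We have $\Theta(t)\ge t/E$ on $(0,\pi E]$, with equality only at $t=\Omega(\theta^*)$ and $t=\pi E$. If $0<y\le Y_\phi$, then $y\phi'\le TR_p=\pi E$. Since $\phi'$ is continuous and not constant, integration gives $\Psi^p_\phi(y)>y/E$. The function $y/\Psi^p_\phi(y)$ extends continuously to $[0,Y_\phi]$, with value $1<E$ at $0$. Its maximum is therefore less than $E$.
\end{proof}

The improvement comes at the expense of the low modes. The next theorem identifies the part of the spectrum in which the uniform grid cannot be beaten.

\begin{theorem}[Ordering with respect to the uniform grid]\label{thm:threshold}
For every $p\ge1$ there is $\chi_p\in(0,1/2)$ with the following properties.
\begin{enumerate}
\item[(i)] If $0<x\le\chi_p$, then $\sqrt{\xi^p_\phi}(x)>\sqrt{\xi^p_{\id}}(x)$ for all $\phi\in\Dset\setminus\{\id\}$.
\item[(ii)] If $\chi_p<x<1$, then $\sqrt{\xi^p_\phi}(x)<\sqrt{\xi^p_{\id}}(x)$ for some $\phi\in\Cset$.
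\end{enumerate}
Moreover, $\chi_p\to1/2$ as $p\to\infty$.
\end{theorem}

\begin{proof}
Let $L_\theta$ be the affine function tangent to $\Omega$ at $\theta$. By Corollary \ref{cor:shape}, the value $L_\theta(\pi)$ increases strictly for $\theta\in(0,\pi/2]$, from $\pi<T$ to $\frac T2(1+g(\pi/2))>T$. Let $\theta_p\in(0,\pi/2)$ be the point where it equals $T$, and put $\chi_p=\theta_p/\pi$.

Let $0<\theta\le\theta_p$. By strict convexity, $L_\theta<\Omega$ on $[0,\pi/2]\setminus\{\theta\}$. Since $L_\theta(0)<0$ and $L_\theta(\pi)\le T$, Corollary \ref{cor:shape}(ii) gives $L_\theta<\Omega$ on $[\pi/2,\pi)$ as well. Consequently, $L_\theta(\Theta(t))\le t$ for all $t\ge0$, with equality for at most two values of $t$.

(i) Take $\theta=\pi x$ and $y=\sqrt{\xi^p_\phi}(x)$. As $\phi'$ is continuous and not constant,
\[
\Omega(\theta)=L_\theta\big(\Psi^p_\phi(y)\big)=\int_0^1L_\theta\big(\Theta(y\phi')\big)<\int_0^1y\phi'=y .
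\]

(ii) Write $\pi x=\alpha\theta_p+(1-\alpha)\pi$ with $0<\alpha<1$. Then
\[
y:=\alpha\,\Omega(\theta_p)+(1-\alpha)T=L_{\theta_p}(\pi x)<\Omega(\pi x).
\]
Let $f=\Omega(\theta_p)/y$ on $[0,\alpha]$ and $f=T/y$ on $(\alpha,1]$. We have $\int_0^1f=1$ and $\int_0^1\Theta(yf)=\pi x$, hence $\int_0^1\Theta(\Omega(\pi x)f)>\pi x$. The positive nondecreasing function $f$ is an $L^1$ limit of derivatives of convex maps in $\Cset$. Since $\Theta$ is bounded and continuous, one of these maps satisfies $\Psi^p_\phi(\Omega(\pi x))>\pi x$. This proves (ii).

Finally, fix $\theta\in(0,\pi/2)$. Then $|z_j|\le\rho<1/3$ for $j\ne0$, so $H$ and $\dot H$ are $O(m\rho^m)$ as $p\to\infty$. Thus $L_\theta(\pi)=\pi+O(m\rho^m)$. On the other hand, $T^2/\pi^2-1=H(\pi)\ge3^{-m-1}$. Hence $L_\theta(\pi)<T$, that is, $\theta<\theta_p$, for all large $p$.
\end{proof}

\section{The optimal reparametrization}\label{sec:optimal}

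In logarithmic variables, $\Psi^p_\phi$ is a convolution. Define
\[
F(s)=1-\frac1\pi\Theta(Te^{-s}),\qquad s\in\mathbb R .
\]
This function vanishes for $s\le0$ and increases to $1$. For $s\ge0$, it is the inverse of $z\mapsto\log\big(T/\Omega(\pi-\pi z)\big)$. The latter function is even and analytic on $(-1,1)$. By Theorem \ref{thm:convex}, its only critical point is a nondegenerate minimum at $0$. So $F$ is an odd analytic function of $\sqrt s$, and
\[
F'(s)=s^{-1/2}\kappa(s),\qquad\kappa\text{ real-analytic on }[0,\infty),\quad\kappa(0)>0 .
\]
We write $(f_1*f_2)(s)=\int_0^sf_1(s-v)f_2(v)\,dv$. Up to a translation, the optimal distribution of $\log\phi'$ will be obtained by truncating the solution of the Abel equation
\begin{equation}\label{eq:abel}
(F'*w)(s)=e^{-s},\qquad s>0 .
\end{equation}
We solve it by the classical reduction to an equation of the second kind.

\begin{lemma}\label{lem:abel}
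Equation \eqref{eq:abel} has a solution $w(s)=s^{-1/2}W(s)$, where $W$ is real-analytic on $[0,\infty)$ and $W(0)>0$. If $f\in L^1(0,\ell)$ and $F'*f=0$ a.e.\ on $(0,\ell)$, then $f=0$ a.e.
\end{lemma}

\begin{proof}
Let $\iota(s)=s^{-1/2}$, $A=\iota*F'$ and $B=\iota*e^{-(\cdot)}$. Then
\[
A(s)=\int_0^1\frac{\kappa(sx)}{\sqrt{x(1-x)}}\,dx
\]
is analytic on $[0,\infty)$, with $A(0)>0$. The function $\sqrt s\,B'(s)$ is entire and equals $1$ at $0$. Since $\iota*\iota=\pi$, equation \eqref{eq:abel} is equivalent to $A*w=B$, and hence to $A(0)w+A'*w=B'$. In terms of $W$, this reads
\begin{equation}\label{eq:second}
A(0)W(s)+s\int_0^1A'\big(s(1-x)\big)W(sx)\,x^{-1/2}\,dx=\sqrt s\,B'(s).
\end{equation}
Fix $\ell>0$ and a bounded convex complex neighborhood of $[0,\ell]$ on which $A'$ is holomorphic and bounded. The integral operator in \eqref{eq:second} maps a function bounded by $|s|^i$ to one bounded by $C|s|^{i+1}/(i+\frac12)$. So the Neumann series converges uniformly on this neighborhood to a holomorphic solution, and $W(0)=1/A(0)$.

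If $F'*f=0$, the same reduction gives $A(0)f+A'*f=0$. Gronwall's inequality then yields $f=0$.
\end{proof}

We need $w$ to stay positive until its integral reaches $1$. The classical positivity theorems for equations of the first kind \cite[Chapter 5]{GLS} would apply if the kernel $e^sF'(s)=T\Theta'(Te^{-s})/\pi$ were nonincreasing. It is not, by Corollary \ref{cor:shape}(iii), and we use Theorem \ref{thm:convex} in place of monotonicity. For $s>0$ put
\[
Q(s)=\int_0^sw(v)\,dv,\qquad J(s)=F'(s)+F(s)-1=\frac{t\Theta'(t)-\Theta(t)}\pi\Big|_{t=Te^{-s}} .
\]
From \eqref{eq:abel} and \eqref{eq:key} we obtain
\begin{equation}\label{eq:identities}
F*w=F'*Q=1-e^{-s},\qquad J*w=1-Q,\qquad J'+\beta J<0 .
\end{equation}

\begin{lemma}\label{lem:positive}
There is $b\in(0,\infty)$ such that $w>0$ on $(0,b]$ and $Q(b)=1$.
\end{lemma}

\begin{proof}
The function $w$ is positive near $0$. Suppose first that it has a smallest zero $s_0>0$. For $s$ near $s_0$, write
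\[
(J*w)(s)=\int_0^{s_0/2}J(s-v)w(v)\,dv+\int_0^{s-s_0/2}J(v)w(s-v)\,dv .
\]
We differentiate at $s_0$ and integrate by parts in the second term. Since $w(s_0)=0$, we have $J(v)w(s_0-v)=O(v^{1/2})$ and $J'(v)w(s_0-v)=O(v^{-1/2})$ as $v\to0^+$. Hence
\[
(J*w)'(s_0)=\int_0^{s_0}J'(s_0-v)w(v)\,dv .
\]
By \eqref{eq:identities}, the left side equals $-w(s_0)=0$. Therefore
\[
\beta\big(1-Q(s_0)\big)=\int_0^{s_0}(J'+\beta J)(s_0-v)\,w(v)\,dv<0 .
\]
So $Q(s_0)>1$, and the required $b$ exists in $(0,s_0)$.

It remains to exclude the case where $w>0$ and $Q<1$ on all of $(0,\infty)$. In that case, $1-e^{-s}=(F*w)(s)\le Q(s)$ gives $\int_0^\infty w=1$. Then, for all $s>0$,
\[
e^{-s}=\int_0^\infty\big(1-F(s-v)\big)w(v)\,dv\ge1-F(s)=\frac1\pi\Theta(Te^{-s}).
\]
Multiplying by $e^s$ and letting $s\to\infty$ gives $1\ge T/\pi$, which is false.
\end{proof}

Thus $w$ is a probability density on $[0,b]$, and $Q:[0,b]\to[0,1]$ is invertible. We define
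\begin{equation}\label{eq:opt}
\E_p^*=\frac T\pi\int_0^be^vw(v)\,dv,\qquad
\phi_p(x)=\frac T{\pi\E^*_p}\int_0^x\exp\big(Q^{-1}(z)\big)\,dz .
\end{equation}

\begin{theorem}[Optimal reparametrization]\label{thm:main}
Let $p\ge1$.
\begin{enumerate}
\item[(i)] The map $\phi_p$ belongs to $\Dset$ and is real-analytic on $[0,1]$. It satisfies $\phi_p''(0)=0$, $\phi_p''>0$ on $(0,1]$, and $\phi_p'(0)/\phi_p'(1)=e^{-b}$.
\item[(ii)] The quotient $\sqrt{\xi^p_{\phi_p}}(x)/(\pi x)$ increases strictly on $(0,e^{-b}]$ and equals $\E^*_p$ on $[e^{-b},1]$. In particular, $\E_p(\phi_p)=\E^*_p>1$.
\item[(iii)] Every $\phi\in\Dset$ satisfies $\E_p(\phi)\ge\E^*_p$. Equality holds if and only if $\phi'$ and $\phi_p'$ have the same distribution with respect to Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The substitution $z=Q(v)$ gives $\phi_p(1)=1$. On $[0,\sqrt b\,]$, the map $u\mapsto Q(u^2)$ is analytic, with derivative $2W(u^2)>0$. So $Q^{-1}(x)=u(x)^2$, where $u$ is analytic on $[0,1]$, $u(0)=0$ and $u'>0$. The claims follow from \eqref{eq:opt} and $\phi_p''=2uu'\phi_p'$.

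(ii) The same substitution in \eqref{eq:weyl} gives
\[
P(s):=\frac1\pi\Psi^p_{\phi_p}\big(\pi\E^*_pe^{-s}\big)=\int_0^b\big(1-F(s-v)\big)w(v)\,dv .
\]
For $0\le s\le b$, this equals $1-(F*w)(s)=e^{-s}$. Since $Y_{\phi_p}=\pi\E_p^*$, the statement on $[e^{-b},1]$ follows.

For $s>b$ we have $(e^sP)'=-e^s\int_0^bJ(s-v)w(v)\,dv$. The function $e^{\beta s}J(s)$ is strictly decreasing, so
\[
e^{\beta(s-b)}\int_0^bJ(s-v)w(v)\,dv<(J*w)(b)=1-Q(b)=0 .
\]
Hence $e^sP(s)$ increases strictly on $[b,\infty)$. At $y=\pi\E^*_pe^{-s}$ we have $y/\Psi^p_{\phi_p}(y)=\E^*_p/(e^sP(s))$. This proves the statement on $(0,e^{-b}]$.

(iii) Let $E=\E_p(\phi)$ and $V(x)=\log\big(\pi E\phi'(x)/T\big)$. Since $Y_\phi\le\pi E$, we have $V\ge0$. With $y=\pi Ee^{-s}$, condition \eqref{eq:constraint} becomes
\begin{equation}\label{eq:primal}
\int_0^1F\big(s-V(x)\big)\,dx\le1-e^{-s},\qquad s\ge0 .
\end{equation}
We multiply by the positive weight $w(b-s)$ and integrate over $0<s<b$. For every $v\ge0$, \eqref{eq:identities} gives
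\[
\int_0^bF(s-v)\,w(b-s)\,ds=\big(1-e^{v-b}\big)_+ .
\]
Since $\int_0^1e^V=\pi E/T$, we obtain
\begin{equation}\label{eq:dual}
1-e^{-b}\frac{\pi E}T\le\int_0^1\big(1-e^{V-b}\big)_+\,dx\le\int_0^b(1-e^{-s})\,w(b-s)\,ds=1-e^{-b}\frac{\pi\E^*_p}T .
\end{equation}
Thus $E\ge\E_p^*$.

Suppose that $E=\E^*_p$. Then equality holds in \eqref{eq:dual}. By continuity, it holds in \eqref{eq:primal} for all $s\in[0,b]$. Let $G$ be the distribution function of $V$. The left side of \eqref{eq:primal} is $F'*G$ and the right side is $F'*Q$. By Lemma \ref{lem:abel}, $G=Q$ a.e.\ on $[0,b]$. As $Q(b)=1$, the function $V$ has the same distribution as $Q^{-1}$. This means that $\phi'$ has the same distribution as $\phi_p'$. Conversely, $\Psi^p_\phi$ depends only on the distribution of $\phi'$.
\end{proof}

\begin{corollary}
For every $p\ge1$ we have $\E_p^*<\E_p(\id)$. The only convex minimizer of $\E_p$ in $\Dset$ is $\phi_p$, and the only concave one is $x\mapsto1-\phi_p(1-x)$. The infimum of $\E_p$ over $\Cset$ equals $\E^*_p$ and is not attained.
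\end{corollary}

\begin{proof}
The first two claims follow from Theorem \ref{thm:main}(iii), because $\phi_p'$ is strictly increasing. Both minimizers have a second derivative that vanishes at an endpoint, so neither lies in $\Cset$. For $0<\epsilon<1$, the map $\phi(x)=(1-\epsilon)\phi_p(x)+\epsilon x^2$ lies in $\Cset$. It satisfies $\Psi^p_\phi(y)\ge\Psi^p_{\phi_p}((1-\epsilon)y)$, so \eqref{eq:constraint} gives $\E_p(\phi)\le\E^*_p/(1-\epsilon)$.
\end{proof}

\begin{remark}[Variable coefficients]
Consider the Dirichlet problem $-(au')'=\lambda cu$, with $a$ and $c$ smooth and positive on $[0,1]$. Let $\ell=\int_0^1\sqrt{c/a}$, and let $\sigma(x)=\ell^{-1}\int_0^x\sqrt{c/a}$ be the Liouville transformation. By \cite[Theorem 10.16]{GS}, the symbol is $a(\phi)e_p/(c(\phi)(\phi')^2)=\ell^{-2}\omega^p_{\sigma\circ\phi}$. Since $\sqrt{\lambda_k}\sim k\pi/\ell$, the proof of Lemma \ref{lem:limit} shows that the limiting error is $\E_p(\sigma\circ\phi)-1$. It is minimized by $\phi=\sigma^{-1}\circ\phi_p$. The grid $\phi=\sigma^{-1}$, which makes the symbol independent of $x$, is therefore not optimal for any degree.
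\end{remark}

\section{Estimations of the optimal error}\label{sec:estimates}

We first show that the relative gain over the uniform grid persists as the degree grows. Let $F_\infty$ be the inverse of $u\mapsto u\tanh u$ on $[0,\infty)$. Let $w_\infty$ be the solution of $F_\infty'*w_\infty=1$, constructed as in Lemma \ref{lem:abel}, and put $Q_\infty(s)=\int_0^sw_\infty$.

\begin{theorem}[High-degree limit]\label{thm:degree}
There is $b_\infty\in(0,\infty)$ such that $w_\infty>0$ on $(0,b_\infty]$ and $Q_\infty(b_\infty)=1$. As $p\to\infty$,
\[
2p\,\big(\E_p(\id)-1\big)\to c_0:=\max_{u\ge0}u(1-\tanh u),\qquad
2p\,\big(\E_p^*-1\big)\to c_*:=\int_0^{b_\infty}s\,w_\infty(s)\,ds .
\]
Moreover, $0<c_*<c_0$.
\end{theorem}

\begin{proof}
Put $\theta=\pi(1-u/m)$. Uniformly on compact subsets of the strip $|\operatorname{Im}u|<\pi/2$, formula \eqref{eq:ep} gives
\begin{equation}\label{eq:scaling}
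\frac{e_p(\theta)}{\pi^2}=\frac{(1-u/m)^{-m}+(1+u/m)^{-m}}{(1-u/m)^{-M}+(1+u/m)^{-M}}+O(2^{-m})=1-\frac{2u\tanh u}m+O(m^{-2}).
\end{equation}
Hence $m(\Omega(\theta)/\theta-1)\to u(1-\tanh u)$ locally uniformly. For $0\le u<m$ we have $\rho\le e^{-2u/m}$ and $1-\rho\le2u/m$, so
\[
m\big(\Omega(\theta)/\theta-1\big)\le mH/2\le2ue^{-2u}+m\varepsilon_m .
\]
The first limit follows.

By \eqref{eq:scaling}, $T/\pi=1+O(m^{-2})$, and $m\log(T/\Omega(\theta))\to u\tanh u$ locally uniformly in the strip. The signed square roots of these functions are odd in $u$. They converge in $C^\infty_{\rm loc}(\mathbb R)$ to a diffeomorphism of $\mathbb R$, and so do their inverses. For $F_m(s)=mF(s/m)$, it follows that $\sqrt s\,F_m'\to\sqrt s\,F_\infty'$ in $C^1_{\rm loc}([0,\infty))$. The function $w_m(s)=w(s/m)/m$ solves $F_m'*w_m=e^{-s/m}$. The Neumann series for the corresponding equation \eqref{eq:second} shows that $\sqrt s\,w_m\to\sqrt s\,w_\infty$ locally uniformly on $[0,\infty)$.

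We now construct $b_\infty$. Let $J_\infty=F_\infty'-1$, so that $J_\infty*w_\infty=1-Q_\infty$. The function $e^{3s}J_\infty(s)$ is the limit of the decreasing functions $e^{\beta s/m}J(s/m)$. It is analytic and not constant on $(0,\infty)$, so $J_\infty'+3J_\infty<0$ except at isolated points. As in Lemma \ref{lem:positive}, we get $Q_\infty>1$ at the first zero of $w_\infty$, if there is one.

Next, let $D(s)=F_\infty(s)-s$. At $s=u\tanh u$, this equals $u(1-\tanh u)$. Thus $D$ is nonnegative, tends to $0$ at infinity, has maximum $c_0$, and is not constant on any interval. From $F_\infty*w_\infty=s$ we get
\begin{equation}\label{eq:D}
\int_0^s(1-Q_\infty)=(D*w_\infty)(s).
\end{equation}
If we had $w_\infty>0$ and $Q_\infty<1$ everywhere, the left side would be positive and increasing, while the right side would tend to $0$. Hence $b_\infty$ exists.

Since $w_\infty(b_\infty)>0$, we have $mb\to b_\infty$. By \eqref{eq:opt}, $\E^*_p=\frac T\pi\int_0^{mb}e^{s/m}w_m(s)\,ds$, and the second limit follows. Finally, integration by parts and \eqref{eq:D} give $c_*=(D*w_\infty)(b_\infty)$. This is an average of $D$ against a positive probability density, so $0<c_*<c_0$.
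\end{proof}

Theorem \ref{thm:main} concerns grids generated by a fixed map. It does not cover meshes whose element lengths oscillate rapidly. For linear elements, we can bound from below the error of every mesh. The argument adapts the trace-formula proof of the reverse Lieb--Thirring inequality, an inequality due to Glaser, Grosse and Martin \cite{GGM} and to Schmincke \cite{S}.

\begin{theorem}[Linear elements on arbitrary meshes]\label{thm:meshes}
Consider a mesh of $[0,1]$ with element lengths $h_1,\dots,h_n$, where $n\ge3$. Let $\Lambda_1\le\dots\le\Lambda_{n-1}$ be the Galerkin eigenvalues of the Dirichlet Laplacian for continuous piecewise linear functions. For every $c>0$,
\begin{equation}\label{eq:sumrule}
\sum_{k=1}^{n-1}\sqrt{\big(c-\Lambda_k^{-1}\big)_+}\ \ge\ \sum_{i=1}^n\sqrt{c+h_i^2/6}-\frac12-\sqrt c .
\end{equation}
If $n\ge10^4$, then $\max_k\sqrt{\Lambda_k}/(k\pi)>1.186$.
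\end{theorem}

\begin{proof}
The Galerkin equations carry the nodal value and the discrete flux across the $i$-th element by the unimodular matrix
\[
P_i(\lambda)=\frac1{1+\lambda h_i^2/6}\begin{pmatrix}1-\lambda h_i^2/3&h_i\\-\lambda h_i(1-\lambda h_i^2/12)&1-\lambda h_i^2/3\end{pmatrix}.
\]
Up to $O(\lambda^2)$, this is the transfer matrix of $-u''=\lambda u$. Hence $\Delta=\frac12\operatorname{tr}(P_n\cdots P_1)$ satisfies $\Delta(\lambda)=1-\lambda/2+O(\lambda^2)$ as $\lambda\to0$.

For $0<\alpha<\pi$, let $K_\alpha$ and $M_\alpha$ be the stiffness and mass matrices for the condition $u(1)=e^{\mathrm i\alpha}u(0)$. Let $0<\Lambda_1(\alpha)\le\dots\le\Lambda_n(\alpha)$ be the corresponding eigenvalues. The determinant formula for periodic tridiagonal matrices \cite[Chapter 7]{Te} reads
\[
\det(K_\alpha-\lambda M_\alpha)=2\big(\Delta(\lambda)-\cos\alpha\big)\prod_{i=1}^n\Big(\frac1{h_i}+\frac{\lambda h_i}6\Big).
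\]
We divide by the value at $\lambda=0$ and substitute $\lambda=1/(c-v^2)$. This gives
\[
\mathcal R_\alpha(v):=\frac{\Delta(\lambda)-\cos\alpha}{1-\cos\alpha}=\prod_{k=1}^n\frac{v^2-\big(c-\Lambda_k(\alpha)^{-1}\big)}{v^2-r_k^2},\qquad r_k=\sqrt{c+h_k^2/6}.
\]
Put $v_k(\alpha)=\sqrt{(c-\Lambda_k(\alpha)^{-1})_+}$. For real $v>\max r_k$, the Poisson--Jensen formula in the right half-plane gives
\begin{equation}\label{eq:jensen}
\log|\mathcal R_\alpha(v)|+\sum_{k=1}^n\log\frac{v+v_k(\alpha)}{v-v_k(\alpha)}-\sum_{k=1}^n\log\frac{v+r_k}{v-r_k}
=\frac1\pi\int_{\mathbb R}\frac{v\log|\mathcal R_\alpha(\mathrm is)|}{v^2+s^2}\,ds .
\end{equation}
We average over $\alpha$. For real $\Delta$,
\[
\frac1\pi\int_0^\pi\log\left|\frac{\Delta-\cos\alpha}{1-\cos\alpha}\right|d\alpha=\operatorname{arccosh}\max\{1,|\Delta|\}\ge0 .
\]
On the imaginary axis we have $\lambda\in(0,1/c]$, so $\Delta$ is real and bounded there. By Fubini's theorem, the right side of \eqref{eq:jensen} has a nonnegative average. The average of the first term on the left is $1/v+O(v^{-3})$ as $v\to\infty$. Multiplying by $v/2$ and letting $v\to\infty$, we obtain
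\[
\frac12+\frac1\pi\int_0^\pi\sum_{k=1}^nv_k(\alpha)\,d\alpha\ge\sum_{k=1}^nr_k .
\]
The Dirichlet space is contained in each quasi-periodic space, so $\Lambda_k(\alpha)\le\Lambda_k$ for $k\le n-1$. Together with $v_n(\alpha)\le\sqrt c$, this proves \eqref{eq:sumrule}.

Suppose now that $\sqrt{\Lambda_k}\le1.186\,k\pi$ for all $k$. Take $c=(ny)^{-2}$ with $y=2.796$, so that $y/(1.186\pi)>3/4$. Multiply \eqref{eq:sumrule} by $y$. The left side is then at most
\[
\int_{3/4}^1\sqrt{1-\frac9{16x^2}}\,dx=\frac{\sqrt7}4-\frac34\arccos\frac34<0.1194 .
\]
By convexity, the right side is at least $\sqrt{1+y^2/6}-y/2-1/n>0.1195-1/n$. This is impossible for $n\ge10^4$.
\end{proof}

\begin{remark}\label{rem:numbers}
The Taylor coefficients of $W$ can be computed recursively from \eqref{eq:abel}. For $p=1$, with $v=\sqrt{1-e^{-2s}}$, and in the limit $p\to\infty$, one finds
\[
Q(s)=\sqrt3\Big(v-\frac29v^3-\frac{14}{135}v^5-\frac{158}{2835}v^7-\cdots\Big),\qquad
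Q_\infty(s)=\frac4\pi\sqrt s\Big(1-\frac s6-\frac{s^2}{72}-\cdots\Big).
\]
Truncating these series gives $\E_1^*\approx1.189$, with $e^{-b}\approx0.75$, and $c_*\approx0.244$. For the uniform grid, $\E_1(\id)\approx1.201$ and $c_0\approx0.278$. These decimal values are not certified, and none of the theorems relies on them. They suggest that $\phi_1$ achieves most of the improvement that Theorem \ref{thm:meshes} leaves possible.
\end{remark}

\section{Conclusions, further comments, and future work}\label{sec:conclusions}

For every spline degree, we have determined the reparametrizations in $\Dset$ that minimize the limiting maximal relative error of the non-outlier Laplace eigenfrequencies. The uniform grid is the most accurate one for a proportion $\chi_p<1/2$ of the modes, yet it is a strict local maximizer of the error over the whole spectrum. On the optimal grid, the limiting relative error increases with the frequency and then stays constant. Apart from elementary properties of $\Omega$, the proof of Theorem \ref{thm:main} uses the discretization only through Theorem \ref{thm:convex}.

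Several questions remain open. We do not know whether $\E_1^*$ is asymptotically optimal among all meshes, since Theorem \ref{thm:meshes} gives only a nearby lower bound. For $p\ge2$ we have no analogue of \eqref{eq:sumrule} for arbitrary knots. In several dimensions, the Jacobian of a parametrization cannot be prescribed freely. The minimax problem then no longer reduces to the choice of a scalar distribution, and a different method seems to be needed.

\end{document}
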